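# Nonmonotone Line Search along Random Coordinates Finds Approximate Stationary Points of Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate search can stall at a nonstationary kink of a max function. The usual remedies enrich the set of directions or smooth the function. It is shown here that changing the line search suffices. From a randomly perturbed start, the proposed algorithm backtracks randomly along a random coordinate and accepts the first feasible point whose value is below a running average of past values. For Lipschitz objectives that are bounded below, and Lipschitz constraints known only through a feasibility test, a suitable memory length yields an approximate Goldstein–Fritz John point, with high probability, after a number of line searches polynomial in the dimension, the problem constants and the inverse accuracies. No convexity is assumed. With fixed memory $M>n+1$ in dimension $n$, the limiting mean stationarity error is $O(\sqrt{n/M})$, and this order is sharp. For unconstrained minimax problems and large enough $M$, convergence to a strongly unique solution is linear. With directions uniform on the sphere, an example is given on which the algorithm needs $O(n^2\log n)$ line searches and its monotone version needs exponentially many.

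**Key words.** Minimax problems, nonmonotone line search, coordinate search, derivative-free optimization, complexity.

## 1. Introduction

We study the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad x\in\mathbb R^n,$$

with $f$ and $c$ locally Lipschitz. The motivating case is the minimax problem, in which $f=\max_{i=1,\dots,p}f_i$ with smooth $f_i$, and $c$ is absent or is itself a maximum of smooth functions.

Zhou and Tits [1] applied the nonmonotone line search of Grippo, Lampariello and Lucidi [2] directly to the max function. They showed that a short memory eventually makes the second order correction of sequential quadratic programming unnecessary. Their method still relies on the search direction to get past the kinks of $f$. That direction requires a quadratic program and all $p$ gradients, which their experiments obtain by finite differences.

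Without such information a monotone search can jam. Coordinate search fails even on the maximum of two convex quadratics [3], and a finite set of directions certifies only that the Clarke derivatives along those directions are nonnegative [4]. Three remedies are common.

- Dense sets of directions [5,6] give asymptotic stationarity, but the descent directions at a kink can form an exponentially small part of the sphere.
- Explicit smoothing [7,8] requires access to the structure of $f$.
- Difference estimates of the gradient of a randomly smoothed $f$ [9,10] give polynomial bounds, but do not directly handle a constraint that only reports success or failure.

Nonmonotone searches have been analyzed without derivatives for smooth functions [11], and with subgradients for upper-$C^2$ functions [12,13]. Neither class allows the kinks of a max function.

This suggests a question that goes beyond [1]: can memory in the line search replace the computation of a search direction altogether? We show that it can, if the averaged reference value of Zhang and Hager [14] is used and backtracking is randomized. Let $G$ be a Lipschitz constant and $\Delta$ the initial gap in objective value. Stationarity is measured as in [15,16,17], by the shortest convex combination of generalized gradients taken within distance $\delta$, where $\delta$ is at most twice the length of the initial search interval. The results are as follows.

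(i) With suitable memory, $\tilde O\big(n^2G^2\epsilon^{-2}(1+\Delta/(\delta\epsilon))\big)$ coordinate line searches bring the mean stationarity measure below $\epsilon\le G$ with high probability. For directions uniform on the sphere and $\epsilon\le G/\sqrt n$, the factor $n^2$ becomes $n$. The leading term is then of the same order as the bound of Kornowski and Shamir [10] for gradient estimation without constraints.

(ii) With fixed memory $M>n+1$, coordinate search has limiting mean error $O(G\sqrt{n/M})$, and this order cannot be improved. If the memory grows sublinearly to infinity and the level set is compact, the mean distance to the stationary set tends to zero almost surely.

(iii) Without constraints, rates are obtained for convex functions and at strongly unique minimax solutions.

(iv) On a convex example with spherical directions, memory reduces the number of line searches from exponential to polynomial in $n$.

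We know of no earlier polynomial bound on nonsmooth nonconvex problems for a search that merely accepts or rejects points on random coordinate lines, nor for nonconvex constraints given by a feasibility test.

The closest earlier algorithms come from sampling. Our backtracking is Neal's shrinkage procedure [18]. On a fixed convex level set the iteration is essentially hit-and-run [19], and its monotone version is essentially improving hit-and-run [20]. Rapid mixing underlies polynomial algorithms for convex optimization [21,22], which our convex bounds do not improve, and it is also known for coordinate directions [23]. Here the level set is nonconvex and moves in response to the iterates, and no mixing is used. The proof instead rests on two facts: the line search preserves volume, and the reference update contracts volume by exactly $1-1/M$. The way they are combined is inspired by Jarzynski's identity [24] and by forward–backward martingale arguments [25]. Vector fields were used for a related purpose in [26].

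Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives the two lower bounds. Section 5 counts function evaluations, and Section 6 lists what remains open.

## 2. The Algorithm

The directions $d_k$ are drawn independently from one of two distributions, each with an associated constant $\nu$:

- (C) uniform on the coordinate vectors $e_1,\dots,e_n$, with $\nu=\sqrt n$;
- (S) uniform on the unit sphere, with $\nu=1$.

In both cases $\mathbb E\,dd^T=I/n$. When there is no constraint, every condition or term involving $c$ is to be omitted.

**Algorithm NRS.**

*Parameters.* $\tau>0$, $\sigma>0$, and memory lengths $2\le M_0\le M_1\le\cdots$.

*Data.* A closed cube $X_0$ of side $\rho>0$, parallel to the axes, on which $c<0$.

*Step 0. Initialization.* Draw $x_0$ uniformly in $X_0$, and then $R_0$ uniformly in $(f(x_0),f(x_0)+\sigma)$. Set $k=0$.

*Step 1. Line search.*

i. Draw $d_k$. Draw $a$ uniformly in $(-\tau,0)$ and set $b=a+\tau$.

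ii. Draw $t$ uniformly in $(a,b)$. If
$$c(x_k+td_k)<0\quad\text{and}\quad f(x_k+td_k)<R_k,$$
set $t_k=t$ and go to *Step 2*.

iii. Replace $a$ by $t$ if $t<0$, and $b$ by $t$ otherwise. Return to *ii*.

*Step 2. Updates.* Set $x_{k+1}=x_k+t_kd_k$ and
$$R_{k+1}=\Big(1-\frac1{M_k}\Big)R_k+\frac1{M_k}f(x_{k+1}).\tag{1}$$
Replace $k$ by $k+1$ and return to *Step 1*. □

**Remark 2.1.** The algorithm uses only the sign of $c$, evaluates $f$ only at feasible points, and never needs the individual $f_i$. The initial perturbations may be very small, since the bounds grow only logarithmically with $1/\rho$ and $1/\sigma$.

## 3. Convergence analysis

Let $\partial$ denote the Clarke generalized gradient [27], and put
$$\bar R=\sigma+\max_{X_0}f,\qquad \Omega=\{x:\ c(x)\le0,\ f(x)\le\bar R\}.$$
Two assumptions are in force from now on.

**A1.** The functions $f$ and $c$ are locally Lipschitz on $\mathbb R^n$.

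**A2.** The value $f^*=\inf_\Omega f$ is finite, and all elements of $\partial f(x)$ and $\partial c(x)$, $x\in\Omega$, have norm at most $G$.

If $\Omega$ is compact, A2 follows from A1. Thus the setting of [1] is covered.

For $\delta\ge0$, let $\Gamma_\delta(y)=\partial f(y)\cup\partial c(y)$ if $c(y)\ge-G\delta$, and let $\Gamma_\delta(y)=\partial f(y)$ otherwise. Define
$$\gamma_\delta(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-x\|\le\delta}\Gamma_\delta(y)\Big).$$
A feasible $x$ is *stationary* if $\gamma_0(x)=0$. This is the Fritz John condition, and without constraints it reads $0\in\partial f(x)$. Upper semicontinuity of $\partial f$ and $\partial c$ gives
$$x^{(i)}\to x,\quad\delta_i\to0\quad\Longrightarrow\quad\liminf_i\gamma_{\delta_i}(x^{(i)})\ge\gamma_0(x).\tag{2}$$
For an unconstrained minimax problem with $L$-Lipschitz gradients, $\gamma_\delta(x)\le\epsilon$ yields convex multipliers with $\|\sum_i\lambda_i\nabla f_i(x)\|\le\epsilon+L\delta$. They are supported on functions that are active within distance $\delta$ of $x$.

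Put $\Delta=\bar R-f^*$ and $s_k=R_k-f(x_k)$. By (1),
$$0<s_{k+1}=(M_k-1)(R_k-R_{k+1}).\tag{3}$$
Hence $R_k$ decreases and, since $s_0\le\sigma\le\Delta$,
$$\sum_{k<N}s_k\le M_N\Delta.\tag{4}$$
The state $z_k=(x_k,R_k)$ stays in
$$E=\{(x,R):\ c(x)<0,\ f(x)<R\le\bar R\},$$
whose slices $E_R=\{x:(x,R)\in E\}$ are open. For a failure probability $\beta\in(0,1)$, write
$$H_N=n\log\Big(1+\frac{2N\tau}{\rho}\Big)+\log\frac\Delta\sigma,\qquad \Theta_N=\sum_{k<N}\frac1{M_k-1},$$
$$B=H_N+\Theta_N+2\log\frac1\beta .$$

### 3.1. Global convergence

Consider first a single line search. Let $J$ be the initial bracket, $A\subset J$ the open set of acceptable points, and $\xi\in A$ the current point. The symmetry in the following lemma is due to Neal [18].

**Lemma 3.1.** (i) The search terminates almost surely. If $\operatorname{dist}(\xi,J\setminus A)\ge\ell$, the expected number of trials is at most $1+2\log_+(\tau/\ell)$.

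(ii) The accepted point has a density $P(\xi,\cdot)$ on $A$. Moreover $P(\xi,\xi')=P(\xi',\xi)$, and $P(\cdot,\xi')$ is constant on each component of $A$.

*Proof.* (i) The bracket always contains the component of $A$ through $\xi$. Each trial therefore succeeds with probability bounded away from zero.

The trials can be generated from independent uniform points of $J$ by skipping those outside the current bracket. A point at distance $t$ from $\xi$ is tried only if no earlier point lies between it and $\xi$. The expected number of rejections is thus at most
$$2\int_{\min(\ell,\tau)}^{\tau}\sum_{j\ge0}\Big(1-\frac t\tau\Big)^j\frac{dt}\tau=2\log_+\frac\tau\ell .$$

(ii) Given $\zeta_1,\dots,\zeta_j\in J\setminus A$, let $J_i(\xi)$ be the component of $J\setminus\{\zeta_1,\dots,\zeta_i\}$ containing $\xi$. Then
$$P(\xi,\xi')=\sum_{j\ge0}\int_{(J\setminus A)^j}\frac{\mathbf 1[\xi'\in J_j(\xi)]}{|J_j(\xi)|}\prod_{i=1}^j\frac{\mathbf 1[\zeta_i\in J_{i-1}(\xi)]}{|J_{i-1}(\xi)|}\,d\zeta .$$
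If $\xi'\in J_j(\xi)$, then $J_i(\xi')=J_i(\xi)$ for all $i\le j$, which gives symmetry. Moving $\xi$ within its component of $A$ changes none of the $J_i(\xi)$, which gives the last claim. □

With $a$ as drawn in *Step 1 i*, let $o_k=(\langle x_k,d_k\rangle+a)\bmod\tau$. The pair $\omega_k=(d_k,o_k)$ is independent of the past, and $o_k$ is uniform on $[0,\tau)$ and independent of $d_k$. We write $\mathbb E_\omega$ for expectation over such a pair $\omega=(d,o)$.

The points with $\langle x,d\rangle\in o+\tau\mathbb Z$ cut each line parallel to $d$ into open cells. The initial bracket is the cell containing $x_k$. A *chord* is a component of the intersection of a cell with $E_R$. Call a Borel function $y(z,\omega)$ *balanced* if $|y|\le\frac12$ and, for every $\omega$, every $R$ and almost every line parallel to $d$, its integral over each chord is zero.

The next lemma is the heart of the analysis. It says that a balanced function cannot have a large positive mean along the iterates.

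**Lemma 3.2.** (i) The state $z_k$ has a density bounded by $h_k=e^{\Theta_k}/(\sigma\rho^n)$.

(ii) If $y$ is balanced, then with probability at least $1-\beta$,
$$\sum_{k<N}\mathbb E_\omega\big[y(z_k,\omega)-2y(z_k,\omega)^2\big]\le B .$$

*Proof.* Let $W_k=\prod_{i<k}(1+y(z_i,\omega_i))$. We show by induction that, for all Borel $\varphi\ge0$,
$$\mathbb E[W_k\varphi(z_k)]\le h_k\int_E\varphi .\tag{5}$$
For $k=0$ this follows from *Step 0*. Suppose it holds for $k$. Let $S_\omega\varphi(x,R)$ be the mean of $\varphi(x^+,R)$, where $x^+$ is the outcome of the line search from $(x,R)$ given $\omega$. On each cell of almost every line, Lemma 3.1 gives
$$\int_A(1+y(\xi))P(\xi,\xi')\,d\xi=1 .$$
Indeed, $P(\cdot,\xi')$ has integral one by symmetry, and it is constant on each chord, where $y$ has integral zero. By Fubini's theorem, $\int_E(1+y)S_\omega\varphi=\int_E\varphi$ for each $\omega$. Applying (5) to the function $\mathbb E_\omega[(1+y)S_\omega\varphi]$ yields
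$$\mathbb E[W_{k+1}\varphi(x_{k+1},R_k)]\le h_k\int_E\varphi .$$
For fixed $x_{k+1}$, the update (1) is affine in $R_k$ with slope $1-1/M_k$, and it maps $E$ into $E$. Changing variables multiplies the bound by $M_k/(M_k-1)\le e^{1/(M_k-1)}$. This proves (5), and the choice $y=0$ gives (i).

The state $z_N$ lies in a fixed box of volume $(\rho+2N\tau)^n\Delta$. Thus (5) implies
$$\mathbb E\,W_N\le e^{H_N+\Theta_N}.$$
Set $\phi(z)=\mathbb E_\omega(1+y(z,\omega))^{-1}$ and $\Pi=\prod_{k<N}\phi(z_k)^{-1}$. Successive conditioning gives $\mathbb E[\Pi/W_N]=1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt\Pi\le\big(\mathbb E\,W_N\big)^{1/2}\big(\mathbb E[\Pi/W_N]\big)^{1/2}\le e^{(H_N+\Theta_N)/2}.$$
By Markov's inequality, $\log\Pi\le B$ with probability at least $1-\beta$. Finally, $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-\frac12$, so that $-\log\phi\ge1-\phi\ge\mathbb E_\omega[y-2y^2]$. □

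We now build balanced functions from vector fields. Given a Borel function $r=r(R)>0$, define on $E$
$$\psi(x,R)=\min\{R-f(x),\ -c(x),\ Gr/n\},\qquad g=-\nabla_x\psi .$$
At almost every $x\in E_R$ the functions $f$, $c$ and $\psi$ are differentiable. At such a point,
$$\begin{cases}g=0&\text{if }\psi=Gr/n,\\ g=\nabla f(x),\ \text{ or else }\ g=\nabla c(x)\text{ and }c(x)>-Gr/n,&\text{if }\psi<Gr/n.\end{cases}\tag{6}$$
In particular $\|g\|\le G$. By Lemma 3.2(i), the states almost surely avoid any given null set, so we may ignore points where derivatives fail to exist. Below, $Du$ is the Jacobian with respect to $x$ and $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 3.3.** Let $u:E\to\mathbb R^n$ be Borel and locally Lipschitz on each $E_R$. Suppose that, almost everywhere on each $E_R$,
$$\|u\|\le\min\{1,\tau/r\},\qquad\|Du\|_F\le\sqrt n/r,\qquad\langle u,g\rangle\ge0 .$$
If $nB\le N$, then with probability at least $1-\beta$,
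$$\sum_{k<N}\Big(\langle u,g\rangle-2\sqrt n\,\psi\,\|Du\|_F\Big)(z_k)\le48\,\nu G\sqrt{BN}.$$

*Proof.* Let $Y=\sqrt n\langle u,d\rangle$, and let $m$ be the projection of $Y$ onto $[-\nu,\nu]$. We first check that
$$\mathbb E_d[m\,d]=\kappa\,u/\sqrt n\quad\text{for some }\kappa=\kappa(u)\ge\tfrac12 .\tag{7}$$
In case (C), $m=Y$ and $\kappa=1$. In case (S), the left side is parallel to $u$ by symmetry. Moreover $mY\ge Y^2-Y^4/6$, while $\mathbb EY^2=\|u\|^2$ and $\mathbb EY^4\le3\|u\|^4$. Hence $\mathbb E[mY]\ge\|u\|^2/2$, and (7) follows.

Next let
$$\chi=4\operatorname{dist}\big((\langle x,d\rangle-o)/\tau,\ \mathbb Z\big).$$
Then $0\le\chi\le2$ and $|\partial_d\chi|\le4/\tau$, where $\partial_d$ is the derivative along $d$. The means of $\chi$ and $\partial_d\chi$ over $o$ are $1$ and $0$. Define
$$w=-\partial_d(\chi\psi m)=\chi m\langle g,d\rangle-\chi\psi\,\partial_dm-\psi m\,\partial_d\chi,$$
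with $w=0$ on the exceptional null sets.

We have $|\partial_dm|\le\sqrt n\|Du\,d\|$. Therefore $|\partial_dm|\le n/r$ and $\mathbb E_d|\partial_dm|^2\le\|Du\|_F^2\le n/r^2$. We also have $\psi\le Gr/n$ and $|m|\le\min\{\nu,\sqrt n\,\tau/r\}$. The three terms of $w$ are thus bounded in absolute value by
$$2\nu G,\qquad2G,\qquad4G/\sqrt n,$$
and in root mean square over $\omega$ by
$$2\nu G/\sqrt n,\qquad2G/\sqrt n,\qquad4G/\sqrt n .$$
Together with (7), this gives
$$|w|\le8\nu G,\qquad\mathbb E_\omega w^2\le\frac{64\nu^2G^2}n,\qquad\mathbb E_\omega w\ge\frac{\langle u,g\rangle}{2\sqrt n}-\psi\|Du\|_F.\tag{8}$$

At each end of a chord either $\chi$ or $\psi$ vanishes, and $m$ is bounded. So on almost every line, $w$ has integral zero over each chord. Put $\lambda=\sqrt{nB/N}/(16\nu G)$. Since $nB\le N$, the function $\lambda w$ is balanced. By Lemma 3.2 and (8), with probability at least $1-\beta$,
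$$\sum_{k<N}\mathbb E_\omega w(z_k,\omega)\le\frac B\lambda+\frac{128\lambda\nu^2G^2N}n=24\,\nu G\sqrt{BN/n}.$$
Multiply by $2\sqrt n$ and use the last inequality in (8). □

The field $u$ appears only in the analysis. It can therefore be built from descent directions that the algorithm never computes.

**Theorem 3.4.** Let $0<\delta\le2\tau$ and $nB\le N$. With probability at least $1-\beta$,
$$\frac1N\sum_{k<N}\gamma_\delta(x_k)\ \le\ 48\,\nu G\sqrt{\frac BN}+\frac{6nM_N\Delta}{\delta N}.\tag{9}$$

*Proof.* Take $r=\delta/2$. For $v\in\mathbb R^n$ let
$$C(v)=\operatorname{conv}\bigcup_{\|y-v\|\le r}\Gamma_\delta(y).$$
This map is upper semicontinuous with compact convex values, so its element of least norm is a Borel function of $v$. Let $U(v)$ be that element scaled to unit length, or zero if it vanishes.

If $\|v-x\|\le r$, then $C(v)$ contains $\Gamma_\delta(x)$ and is contained in the convex set defining $\gamma_\delta(x)$. Hence
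$$\langle U(v),g'\rangle\ge\operatorname{dist}(0,C(v))\ge\gamma_\delta(x)\qquad\forall g'\in\Gamma_\delta(x).$$
Let $u(x)$ be the mean of $U$ over the ball of radius $r$ about $x$. Then $\|u\|\le1\le\tau/r$, and
$$\langle u(x),g'\rangle\ge\gamma_\delta(x)\qquad\forall g'\in\Gamma_\delta(x).\tag{10}$$

For smooth $U$ the divergence theorem gives $Du(x)=(n/r)\,\mathbb E[U(x+re)e^T]$, with $e$ uniform on the unit sphere. The components of $\sqrt n\,e$ are orthonormal random variables, so Bessel's inequality gives $\|Du\|_F\le\sqrt n/r$. By mollification, for Borel $U$ with $\|U\|\le1$ the mean $u$ is Lipschitz and satisfies the same bound almost everywhere.

If $\psi<Gr/n$, then $g\in\Gamma_\delta(x)$ by (6), and (10) applies. Otherwise $g=0$ and $\gamma_\delta(x)\le G=n\psi/r$. In both cases $\langle u,g\rangle\ge0$ and $\gamma_\delta\le\langle u,g\rangle+n\psi/r$. Since $\psi(z_k)\le s_k$, Proposition 3.3 yields
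$$\sum_{k<N}\gamma_\delta(x_k)\le48\,\nu G\sqrt{BN}+\frac{3n}r\sum_{k<N}s_k ,$$
and (9) follows from (4). □

**Corollary 3.5.** Let $0<\delta\le2\tau$ and $\epsilon>0$. Put $K=\max\{n,(96\nu G/\epsilon)^2\}$ and take $M_k\equiv M=2K+1$. If
$$N\ge\max\Big\{\frac{12nM\Delta}{\delta\epsilon},\ \ 2K\Big(H_N+2\log\frac1\beta\Big)\Big\},$$
then $\frac1N\sum_{k<N}\gamma_\delta(x_k)\le\epsilon$ with probability at least $1-\beta$.

*Proof.* We have $B/N\le1/K\le1/n$, and each term on the right of (9) is at most $\epsilon/2$. □

Since $H_N$ is logarithmic in $N$, it suffices to take $N=O(nK\Delta/(\delta\epsilon))+\tilde O(nK)$, where $\tilde O$ hides logarithms of the parameters. These are the bounds announced in the introduction.

**Theorem 3.6.** The following statements hold almost surely.

(i) If $M_k\equiv M>n+1$, then for every $\delta>0$,
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\gamma_\delta(x_k)\le\frac{48\,\nu G}{\sqrt{M-1}}.$$
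If $\Omega$ is compact, $\gamma_0$ satisfies the same bound at some accumulation point.

(ii) Suppose that $M_k\to\infty$, $M_k/k\to0$ and $\Omega$ is compact. Let $X^*$ be the set of stationary points in $\Omega$. Then
$$\frac1N\sum_{k<N}\operatorname{dist}(x_k,X^*)\to0 .$$
If in addition $f$ is convex and there is no constraint, then $f(x_k)\to f^*$.

*Proof.* Take $\beta=N^{-2}$. Then $B/N$ tends to $1/(M-1)$ in case (i) and to zero in case (ii). By the Borel–Cantelli lemma, almost surely, for each rational $\delta\in(0,2\tau]$, inequality (9) holds for all large $N$. Since $\gamma_\delta$ is nonincreasing in $\delta$, the first claim of (i) follows. The second follows from (2) by a diagonal choice of subsequence.

In case (ii) the mean of $\gamma_\delta(x_k)$ tends to zero for every $\delta>0$. Fix $\epsilon>0$. By (2) and compactness, some $\gamma_\delta$ with $\delta>0$ is bounded away from zero on $\{x\in\Omega:\operatorname{dist}(x,X^*)\ge\epsilon\}$. The proportion of iterates in this set therefore tends to zero, which proves the first claim.

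In the convex case it follows that the mean of $f(x_k)$ tends to $f^*$. By (4), so does the mean of $R_k$. Since $R_k$ decreases and $f(x_k)<R_k$, we get $f(x_k)\to f^*$. □

### 3.2. Rate of convergence

In this subsection there is no constraint and $M_k\equiv M$. Fix a point $x^*$ and a number $\mu\in(0,G]$. Call a Borel set $\mathcal B\subset E$ a *basin* if each of its slices is a union of components of $E_R$ and if, for all $(x,R)\in\mathcal B$ and $g'\in\partial f(x)$,
$$\|x-x^*\|\le\min\Big\{\tau,\frac{R-f(x^*)}\mu\Big\},\qquad\langle g',x-x^*\rangle\ge\frac{f(x)-f(x^*)}2\ge0 .$$
On $\mathcal B$ let $q=(R-f(x))/(R-f(x^*))\in(0,1]$, and write $q_k=q(z_k)$. If $z_k\in\mathcal B$ and $k\ge1$, then (3) gives
$$\frac{R_{k-1}-f(x^*)}{R_k-f(x^*)}=1+\frac{q_k}{M-1}\ge e^{q_k/M}.\tag{11}$$
Put $K_\mu=\max\{n,(192\nu G/\mu)^2\}$.

**Lemma 3.7.** Let $\mathcal B$ be a basin and suppose $K_\mu B\le N$. With probability at least $1-\beta$,
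$$\sum_{k<N,\ z_k\in\mathcal B}(1-7nq_k)\le N/2 .$$

*Proof.* Let $r=(R-f(x^*))/\mu$ when this is positive, and $r=1$ otherwise. Let $u=(x-x^*)/r$ on $\mathcal B$ and $u=0$ elsewhere. The hypotheses of Proposition 3.3 hold, and its summand vanishes off $\mathcal B$.

On $\mathcal B$, by (6), either $\langle u,g\rangle\ge\mu(1-q)/2$, or $g=0$ and $n\psi/r=G\ge\mu$. Also $\|Du\|_F=\sqrt n/r$ and $\psi/r\le\mu q$. The summand is therefore at least
$$\frac\mu2(1-q)-\frac{3n\psi}r\ge\frac\mu2(1-7nq).$$
It remains to note that $96(\nu G/\mu)\sqrt{BN}\le N/2$. □

**Theorem 3.8.** Let $f$ be convex with minimizer $x^*$, and let $\Omega$ lie within distance $\tau$ of $x^*$. For $0<\epsilon<\Delta$ put
$$\mu=\epsilon\big/\max\{\|x-x^*\|:\ f(x)\le f^*+\epsilon\}.$$
Suppose that $M\ge2K_\mu+1$ and
$$N\ge\max\Big\{14n\Big(1+M\log\frac\Delta\epsilon\Big),\ \ 2K_\mu\Big(H_N+2\log\frac1\beta\Big)\Big\}.$$
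Then, with probability at least $1-\beta$, $f(x_k)\le f^*+\epsilon$ for all $k\ge N$.

*Proof.* By A2, $\mu\le G$. Let $(x,R)\in E$ with $R-f^*\ge\epsilon$. By convexity, the point $x^*+\epsilon(x-x^*)/(R-f^*)$ has value at most $f^*+\epsilon$, so $\|x-x^*\|\le(R-f^*)/\mu$. With the subgradient inequality, this shows that such pairs form a basin.

Since $K_\mu B\le N$, Lemma 3.7 applies. On its event, suppose that $R_{N-1}>f^*+\epsilon$. Then $z_0,\dots,z_{N-1}$ lie in the basin, and
$$\sum_{k=1}^{N-1}q_k\ge\frac N{14n}-1\ge M\log\frac\Delta\epsilon .$$
By (11), $R_{N-1}-f^*\le\epsilon$, a contradiction. □

With $M=2K_\mu+1$, the number of line searches is $\tilde O(nK_\mu)$. At a sharp minimizer $\mu$ stays bounded away from zero, and the dependence on $\epsilon$ is logarithmic. The next result gives a linear rate without convexity. Its growth hypothesis holds, for some $\mu$, at local solutions satisfying the Haar condition.

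**Theorem 3.9.** Let $f=\max_{i=1,\dots,p}f_i$ with continuously differentiable $f_i$. Suppose that $f(x)-f(x^*)\ge\mu\|x-x^*\|$ near $x^*$, and let $M>K_\mu+1$. Then there are a ball $X$ about $x^*$ and a level $R^*>f(x^*)$ with the following property. Almost surely, if $x_k\in X$ and $R_k<R^*$ for all large $k$, and in particular if $x_k\to x^*$, then
$$\limsup_{k\to\infty}\frac1k\log\|x_k-x^*\|\le-\frac1{14nM}.$$

*Proof.* If $f_i$ is active at a point $x$ close to $x^*$, it is active at $x^*$, and
$$\langle\nabla f_i(x),x-x^*\rangle=f(x)-f(x^*)+o(\|x-x^*\|)\ge\tfrac12\big(f(x)-f(x^*)\big).$$
Choose an open ball $X$ of radius $r_0\le\tau$ on whose closure this inequality and the growth hypothesis hold. Set $R^*=f(x^*)+\mu r_0$. For $R<R^*$ the set $E_R$ misses the boundary of $X$. Hence $\{(x,R)\in E:x\in X,\ R<R^*\}$ is a basin.

With $\beta=N^{-2}$, the inequality of Lemma 3.7 holds almost surely for all large $N$. If $z_k$ is in the basin for all $k\ge k_0$, then $\sum_{k_0<k<N}q_k\ge N/(14n)-O(1)$. The rate follows from (11) and $\mu\|x_k-x^*\|\le R_k-f(x^*)$.

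Finally, $s_k\to0$ by (4), so $x_k\to x^*$ implies $R_k\to f(x^*)$. □

## 4. Examples

Two examples show that the memory is what produces these results. Their proofs are in the Appendix. The first shows that, in case (C), Theorem 3.6(i) is sharp up to an absolute constant. Superscripts denote components.

**Proposition 4.1.** Let $M_k\equiv M\ge n\ge4$, let $\alpha=1-\frac18\sqrt{n/M}$, and let
$$f(x)=\max\{x^1-\alpha x^2,\ \ x^2-\alpha x^1,\ \ -C\},$$
so that A2 holds with $G=\sqrt2$. Use directions (C), center $X_0$ at the origin, and let $\sigma+\rho\le n\tau/(800M)$. If $C$ is large enough, then with probability at least $\frac12$,
$$\gamma_\delta(x_k)\ge\frac G{16}\sqrt{\frac nM}\qquad\text{for all }k\text{ and all }\delta\le\tfrac12 .$$

The second example is a sharp ridge, a function known to be difficult for evolution strategies [28]. It is a maximum of infinitely many affine functions. By the *monotone version* of Algorithm NRS we mean the one with $R_k=f(x_k)$ for all $k$.

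**Proposition 4.2.** Let $n\ge3$, write $x=(x',x^n)$, and let
$$f(x)=\max\{\|x'\|+x^n/4,\ -1\}.$$
Use directions (S), take $\tau=1$ and $\rho=\sigma=10^{-3}n^{-3/2}$, and center $X_0$ at the origin. Each of the following holds with probability at least $\frac34$.

(i) With a suitable constant memory $M=O(n)$, Algorithm NRS reaches a point with $f\le-\frac12$ within $O(n^2\log n)$ line searches.

(ii) The monotone version has $f(x_k)\ge-\frac14$ for all $k\le e^{n/200}/20$.

## 5. Cost of the line search and an alternative rule

So far we have counted line searches. Trial points can be counted as well if every line meets $\{c<0\}$ in at most $Q$ intervals. One can take $Q=1$ if $c$ is convex or absent. If $c$ is a maximum of polynomials, one can take $Q$ to be one plus the sum of their degrees.

**Proposition 5.1.** Under this assumption, the expected number of trials at iteration $k$ is at most
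$$3+2\big(H_k+\Theta_k+\log_+\Lambda\big),\qquad\Lambda=\tau\Big(\frac G\Delta+\frac{2Q\sqrt n}\rho\Big).$$

*Proof.* Let $\ell_k$ be the distance along the search line from $x_k$ to the nearest unacceptable point. If $\ell_k<\ell$, then either $s_k<G\ell$, or $x_k$ is within $\ell$ of an end of its feasible interval.

The state $z_k$ lies in the product of a cube of side $L=\rho+2k\tau$ and an interval of length $\Delta$. The projection of the cube along a unit vector has area at most $\sqrt nL^{n-1}$. For fixed $d_k$, the two cases thus occupy at most the fractions $G\ell/\Delta$ and $2Q\sqrt n\,\ell/L$ of this box.

Since $d_k$ is independent of $z_k$, Lemma 3.2(i) gives $\Pr(\ell_k<\ell)\le e^{H_k+\Theta_k}\Lambda\ell/\tau$. Integrating this tail bound gives
$$\mathbb E\log_+(\tau/\ell_k)\le1+H_k+\Theta_k+\log_+\Lambda .$$
Now apply Lemma 3.1(i). □

Under the same assumption, the expected total number of evaluations in Corollary 3.5 is therefore polynomial. Without constraints, a summable tolerance of the kind used in [11,29] makes the cost of each line search logarithmic.

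**Proposition 5.2.** Add $\eta_k=\sigma/((k+1)(k+2))$ to the right side of (1). Increase $\bar R$ by $\sigma$, and define $\Omega$, $G$ and $\Delta$ accordingly. Then Theorem 3.4 and Corollary 3.5 remain valid. If there is no constraint, the expected number of trials at iteration $k\ge1$ is at most $1+2\log_+(G\tau k(k+1)/\sigma)$.

*Proof.* Since $\sum_k\eta_k=\sigma$, we still have $R_k\le\bar R$. A translation does not change the slope of the update, so Lemma 3.2 holds as before. Relation (3) becomes
$$s_{k+1}=(M_k-1)(R_k-R_{k+1}+\eta_k)+\eta_k,$$
where $R_k-R_{k+1}+\eta_k>0$. Hence $\sum_{k<N}s_k\le(M_N-1)\Delta+2\sigma\le M_N\Delta$, which is (4). The proofs of Theorem 3.4 and Corollary 3.5 use nothing else about the update.

Finally $s_k\ge\eta_{k-1}$, so without constraints Lemma 3.1(i) applies with $\ell=\eta_{k-1}/G$. □

## 6. Concluding remarks

In [1], memory in the line search eventually removes the need for the correcting quadratic program. The results above show that, for finding approximately stationary points, a longer memory also removes the need for the main quadratic program and for the gradients. The price is a slower rate: nothing superlinear is claimed.

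The analysis has limits. It uses the averaged rule (1) and a volume preserving line search, and it does not cover the max rule of [1,2] or deterministic backtracking. In the nonconvex case, Theorem 3.6(ii) controls all but a vanishing proportion of the iterates, rather than every accumulation point. The constants have not been optimized, and no numerical experiments are reported.

## Appendix. Proofs of Propositions 4.1 and 4.2

Both proofs use the following observation. Suppose the acceptable points on the search line form one interval, of length $L$, whose closure contains $x_k$. Then the initial bracket contains this interval except with probability at most $L/\tau$. When it does, the accepted point is uniform on the interval.

*Proof of Proposition 4.1.* We first omit the constant function $-C$. Put $\kappa=n/(4M)\le\frac14$, so that $(1-\alpha)^2=\kappa/16$ and $\alpha\ge\frac78$. Define
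$$a=R-(x^1-\alpha x^2),\qquad b=R-(x^2-\alpha x^1),$$
$$s=\min\{a,b\},\qquad Z=a+b,\qquad V=Z-\kappa s .$$
Then $\frac78Z\le V\le Z$. The update (1) subtracts $s/M$ from both $a$ and $b$, where $s$ is evaluated after the move. It thus lowers $V$ by at least $s/M$.

With probability $1-2/n\ge\frac12$ the direction is neither $e_1$ nor $e_2$, and the move leaves $a$ and $b$ unchanged. This case contributes at most $-s/(2M)=-2\kappa s/n$ to the mean change of $V$.

Along $e_1$ the acceptable interval has length $L=a+b/\alpha$. A uniform point on it has $a^+=\theta L$ and $b^+=\alpha(1-\theta)L$, with $\theta$ uniform on $(0,1)$. The direction $e_2$ is symmetric. Averaging over the two directions gives
$$\mathbb EZ^+=\frac{(1+\alpha)^2}{4\alpha}Z\le\Big(1+\frac\kappa{56}\Big)Z,\qquad\mathbb Es^+\ge\frac{1+\alpha}8Z\ge\frac{15}{64}Z .$$
Thus a uniform move gives $\mathbb EV^+\le Z-\kappa Z/5$. Since $0\le V^+\le L$ always, the bracket adds at most $L^2/\tau\le2Z^2/\tau$. This is at most $\kappa Z/10$ when $V\le\kappa\tau/25$. In that range,
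$$\mathbb E[V_{k+1}-V_k\mid z_k]\le-\frac{2\kappa s}n+\frac2n\Big(\kappa s-\frac{\kappa Z}{10}\Big)\le-\frac\kappa{5n}V_k .$$

Let $T$ be the first $k$ with $V_k>\kappa\tau/25$. We have $V_0\le2(\sigma+\rho)\le\kappa\tau/100$. The supermartingale inequality gives $\Pr(T<\infty)\le\frac14$, and the drift bound gives $\mathbb E\sum_{k<T}V_k<\infty$. Each step moves $(x^1,x^2)$ by at most $2V_k$. So with probability at least $\frac34$ these two components converge, and the values $f(x_k)$ are bounded below.

For large $C$, the values therefore exceed $1-C$ forever with probability at least $\frac12$. On this event, restoring the function $-C$ changes no iterate, and that function is inactive within distance $\frac12$ of every iterate. Hence, for $\delta\le\frac12$,
$$\gamma_\delta(x_k)\ge\frac{1-\alpha}{\sqrt2}=\frac G{16}\sqrt{\frac nM}.\qquad\square$$

*Proof of Proposition 4.2.* (i) We may take $G=1.1$, and $\Delta\le2$. If $f(x)>-\frac12$, all generalized gradients within distance $\frac14$ of $x$ have last component $\frac14$, so $\gamma_{1/4}(x)\ge\frac14$. Apply Corollary 3.5 with $\delta=\beta=\frac14$ and $\epsilon=\frac15$. Here $K=O(n)$ and $H_N=O(n\log(nN))$, which gives the claim.

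(ii) The spherical cap bound gives $\Pr(|d^n|>\frac1{10})\le2e^{-n/200}$. Condition every direction on $|d^n|\le\frac1{10}$. This changes the law of the first $e^{n/200}/20$ steps by at most $\frac1{10}$ in total variation. The constant $-1$ has no effect on the acceptance test while $f(x_k)>-1$, and we omit it.

Let $Z=\|x'\|$, which is almost surely positive, and put
$$a=\langle x',d'\rangle/Z,\qquad b=a+d^n/4,\qquad A=1-\tfrac{17}{16}(d^n)^2\in[0.989,1].$$
Squaring the acceptance test shows that the acceptable steps are those with $t(2Zb+At)<0$. They lie between $0$ and $t^*=-2Zb/A$, and $|t^*|\le2.1Z$. For $t$ uniform on this interval, the inequality $(Z^+)^2\le Z^2+2Zat+t^2$ gives
$$\mathbb E_t(Z^+)^2\le Z^2\Big(1-\frac{2ab}A+\frac{4b^2}{3A^2}\Big).$$
After averaging over the sign of $d^n$, the factor in parentheses is at most $1-0.6a^2+0.1(d^n)^2$. Under the conditioned law, $\mathbb E(d^n)^2\le1/n\le\mathbb Ea^2$. The factor therefore has mean at most $1-1/(2n)$.

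The bracket adds at most $2.1Z(3.1Z)^2\le21Z^3$ to $\mathbb E(Z^+)^2$. Hence, when $Z\le1/(100n)$, we have $\mathbb E(Z^+)^2\le(1-\frac1{4n})Z^2$, and so
$$\mathbb EZ^+\le\Big(1-\frac1{8n}\Big)Z .$$

Let $T$ be the first $k$ with $Z_k>1/(100n)$. Since $Z_0\le\|x_0\|\le1/(1000n)$, we have $\Pr(T<\infty)\le0.1$. The expected length of the path before $T$ is at most $2.1\cdot8n/(1000n)<0.02$, so this length exceeds $\frac12$ with probability at most $0.04$.

Under the conditioned law, all iterates thus stay in the unit ball with probability at least $0.86$, and there $f\ge-\frac14$. Subtracting the $0.1$ lost in conditioning proves (ii). □
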